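# Iterated Quantile Regression When the Linear Scale Passes through Zero

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the linear location-scale model, quantile regression can be made efficient by dividing the residuals by the fitted interquartile range. Jung et al. (2014) suggested iterating this step. We ask what the iteration does when the true quartile surfaces meet. We assume nondegenerate sub-Gaussian covariates, a scale whose density is bounded above and below near zero, and a regular error density, but no moments of the errors. In fixed dimension, for a class of designs that includes the normal ones, a round returns its own pilot to first order if the strip of cases set aside around the fitted crossing is too narrow. With a suitably shrinking strip, about $\log_2\log(n/p)$ rounds suffice whenever $n/p$ exceeds a constant. They estimate the scale direction, and the $p-1$ components of the regression vector orthogonal to it, with error of order $p/n$. For normal errors we prove a matching lower bound for the regression vector. This closes the logarithmic gaps in the earlier bounds for the normal model and removes their $n^{-1/2}$ term in all directions but one.

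KEYWORDS: Heteroscedasticity; iterative reweighting; minimax rate; quantile crossing; quantile regression

## 1 Introduction

Regression quantiles (Koenker and Bassett, 1978) lose efficiency when the spread of the response varies, unless the cases are rescaled. For the model $y=x^\top\beta+(x^\top\tau)u$, Koenker and Zhao (1994) showed that any $\sqrt n$-consistent estimate of the scale serves as well as the true scale. Jung et al. (2014) carried this over to the $\ell_2$ adjusted check loss of Lee et al. (2012). They estimate the scale by the gap between two fitted quartile surfaces. In their discussion they propose refitting the quartiles with the new scales and repeating. For regular least squares problems, the effect of the number of such cycles was studied by Carroll et al. (1988).

The quantile regression results require a positive scale and a finite limit for $n^{-1}\sum x_ix_i^\top/(x_i^\top\tau)^2$. The edge of these assumptions appears twice in Jung et al. (2014). In their growth data the fitted quartiles crossed, and two cases were removed to avoid negative weights. In their multivariate simulation the scale is the absolute value of a linear function of normal covariates, so it vanishes on a hyperplane, although a remote one. Crossing is usually treated as a defect of the fit (He, 1997). We ask what the iteration does when the true surfaces meet.

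The closest earlier work is Baby et al. (2023). For standard normal $x\in\mathbb R^p$ and $u$, they estimate $\beta$ with Euclidean error $n^{-1/2}+p/n$ and prove a lower bound of that order, both up to logarithmic factors. They also note extensions to other covariance matrices and to sub-Gaussian errors. Their algorithm alternates weighted least squares with a nonconvex gradient method, using fresh data at each step. A spectral starting value, a shrinking cutoff for small fitted scales, and the upper-bound exponents $1-2^{-k}$ for successive rounds all appear in their paper, and we use these ideas. Shrinking cutoffs are also used in reweighted least squares for robust regression (Mukhoty et al., 2019; Peng et al., 2022).

We first identify the exact effect of one round, in fixed dimension and for a class of designs that includes the normal ones. If the strip of discarded cases is narrower than the pilot's error by a power of $n$, the round reproduces that error. If it is wider by a power of $n$, the fit is asymptotically normal and faster than $\sqrt n$ in $p-1$ directions. So the equivalence between estimated and true scales fails. It also follows that polynomial cutoffs cannot improve the exponents $1-2^{-k}$, apart from a boundary case that we do not treat.

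We then let $p$ be as large as a small multiple of $n$. For nondegenerate sub-Gaussian designs whose scale has a density bounded above and below near zero, the iteration reaches error $p/n$ in those $p-1$ directions. One further sample quantile gives $n^{-1/2}+p/n$ for the whole vector. These bounds have no logarithmic factors, allow Cauchy errors, and are optimal for normal errors. Every round is a convex problem on the same data. Section 2 describes the estimator, Section 3 gives the theory, and Section 4 works through examples.

## 2 Overview of Scaled Quantile Regression

The $\ell_2$ adjusted check loss $\rho_q^M$ with window width $h>0$ vanishes at zero and has derivative

$$
\psi(r)=\begin{cases}\max\{q-1,\ \frac{1-q}{q}\frac rh\}&\text{for } r<0\\[2pt] \min\{q,\ \frac{q}{1-q}\frac rh\}&\text{for } r\ge0.\end{cases}
$$

We also allow $h=0$, which gives the ordinary check loss with $\psi_0(r)=q-I(r<0)$.

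We observe $n$ independent copies of $(x,y)$, where $x\in\mathbb R^p$, $p\ge2$, and

$$
y=x^\top\beta+\sigma u,\qquad \sigma=x^\top\tau. \tag{1}
$$

The error $u$ is independent of $x$, with distribution $F$, density $f$ and quantiles $m_q$. We normalize so that $\|\tau\|=1$ and $m_{1/2}=0$, and we put $\beta_q=\beta+m_q\tau$. The scale $\sigma$ may take either sign. For $q\ge1/2$, the conditional $q$th quantile of $y$ is then $\max(x^\top\beta_q,x^\top\beta_{1-q})$. Replacing $(\tau,u)$ by $(-\tau,-u)$ only exchanges the labels of $\beta_q$ and $\beta_{1-q}$.

Jung et al. (2014) distinguish weighting, $w\rho_q^M(r)$, from scaling, $\rho_q^M(wr)$. The distinction matters here. A negative weight destroys convexity, whereas a negative scale does not. Moreover $\rho_q^M(-r)=\rho_{1-q}^M(r)$, and $x^\top\beta_q$ is the conditional $(1-q)$th quantile where $\sigma<0$. A negative scale therefore makes exactly the right change of level.

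Given a pilot direction $t$ and a cutoff $\epsilon>0$, we scale inside the loss and taper outside it:

$$
\hat\beta_q(t,\epsilon)\in\arg\min_{b}\sum_{i=1}^n\chi\Big(\frac{|x_i^\top t|}{\epsilon}\Big)\,\rho_q^M\Big(\frac{y_i-x_i^\top b}{x_i^\top t}\Big),\qquad \chi(z)=\min\{1,(z-1)_+\}. \tag{2}
$$

Cases with $|x_i^\top t|\le\epsilon$ are dropped, and those with $|x_i^\top t|\ge2\epsilon$ are kept in full. For $\epsilon=0$ we omit $\chi$, and (2) is then the scaled estimator of Jung et al. (2014). One *round* replaces $t$ by the normalized interquartile difference

$$
T(t,\epsilon)=\frac{\hat\beta_{3/4}(t,\epsilon)-\hat\beta_{1/4}(t,\epsilon)}{\|\hat\beta_{3/4}(t,\epsilon)-\hat\beta_{1/4}(t,\epsilon)\|}.
$$

All results below hold for any choice of minimizers.

## 3 Iterated Scaling under a Vanishing Scale

Write a vector as $v=v_\tau\tau+v_\perp$ with $v_\perp\perp\tau$. The component $\beta_\perp$ is common to all the $\beta_q$, and it gives the height of the surfaces where they meet.

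Let $\bar\sigma=\min(|\sigma|,1)$. Fix a finite set $\mathcal Q\subset(0,1)$ that contains $1/4$ and $1/2$ and is closed under $q\mapsto1-q$. We assume the following for some $K\ge2$.

(C-1) $(b-a)/K\le P(a\le|\sigma|<b)\le K(b-a)$ for $0\le a<b\le1$.

(C-2) $E[\exp\{(x^\top v)^2/K^2\}\mid\bar\sigma]\le2$ for every unit vector $v$.

(C-3) $E[(x^\top v)^2\mid\bar\sigma]\ge1/K$ on $\{\bar\sigma\le1/K\}$, for every unit vector $v\perp\tau$.

(C-4) $f\le K$. For each $q\in\mathcal Q$, $f$ is $K$-Lipschitz and at least $1/K$ on $[m_q-1/K,m_q+1/K]$.

### 3.1 A single round

In this subsection $p$ and the distribution of $(x,u)$ are fixed, and $n\to\infty$. We add one condition, under which the scale changes sign.

(D-1) $x=\sigma\mu+\xi$, where $\mu$ is a fixed vector with $\mu^\top\tau=1$ and $\xi$ is independent of $\sigma$. The matrix $\Xi=E\xi\xi^\top$ is positive definite on $\tau^\perp$. The variable $\sigma$ has a bounded density $g$ that is continuous and positive at zero.

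The pilot $\hat t$ is a random unit vector. Unless stated otherwise, it may depend on the sample in any way.

**Theorem 1.** *Assume (C-1) through (C-4) and (D-1). Let $h\to0$ and $\|\hat t-\tau\|=O_p(n^{-\gamma})$, where $0<\gamma<1$. Suppose either that $\epsilon=n^{-\theta}$ with $\gamma<\theta<1$, or that $\epsilon=0$ and $\hat t$ is independent of the sample. Then, for $q\in\mathcal Q$,*

$$
(\hat\beta_q(\hat t,\epsilon)-\beta_q)_\perp=m_q\hat t_\perp+o_p(n^{-\gamma}),\qquad T(\hat t,\epsilon)=\hat t+o_p(n^{-\gamma}).
$$

Proofs are given in the appendix. To compare with the classical result, take $\epsilon=0$ and $q\ne1/2$. With the true $\tau$, the error in $\beta_\perp$ is $o_p(n^{-\gamma})$ for every $\gamma<1$. With an independent pilot whose error has exact order $n^{-1/2}$, the error in $\beta_\perp$ also has exact order $n^{-1/2}$. Any fixed number of further rounds, each on a fresh sample, leaves this error unchanged to first order.

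The cause is that $\int ds/|s|$ diverges at zero. Cases near the *fitted* crossing dominate (2) and pull all the surfaces together there. A wider strip removes this effect.

**Theorem 2.** *Assume (C-1) through (C-4) and (D-1). Let $h=o(n^{-1/4})$, $\|\hat t-\tau\|=O_p(n^{-\gamma})$ and $\epsilon=n^{-\theta}$, where $0<\theta<\gamma<1$. Then, jointly for $q\in\mathcal Q$,*

$$
\Big(\sqrt n\,(\hat\beta_q(\hat t,\epsilon)-\beta_q)_\tau,\ \sqrt{n/\epsilon}\,(\hat\beta_q(\hat t,\epsilon)-\beta_q)_\perp\Big)\xrightarrow{d}\frac{Z_q}{f(m_q)},
$$

*where the $Z_q$ are jointly normal on $\mathbb R\times\tau^\perp$, with mean zero and*

$$
\operatorname{Cov}(Z_q,Z_{q'})=\{\min(q,q')-qq'\}\,\operatorname{diag}\Big(1,\ \frac{1-\log2}{g(0)\log^22}\,\Xi^{-1}\Big).
$$

The windows of order $n^{-\alpha}$, $\alpha>1/3$, used by Jung et al. (2014) satisfy the conditions of both theorems.

Say that $\hat t$ has *exponent* $\gamma$ if $n^\gamma\|\hat t-\tau\|$ and its reciprocal are both $O_p(1)$. The corresponding components of $Z_{3/4}$ and $Z_{1/4}$ have correlation $1/3$, so the interquartile difference in Theorem 2 has a nondegenerate limit. The two theorems therefore give the following.

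**Corollary 1.** *Assume (C-1) through (C-4), (D-1) and $h=o(n^{-1/4})$. Let $\hat t$ have exponent $\gamma\in(0,1)$, and let $\theta\in(0,1)$. Then $T(\hat t,n^{-\theta})$ has exponent $(1+\theta)/2$ if $\theta<\gamma$, and exponent $\gamma$ if $\theta>\gamma$.*

Such a round can nearly halve $1-\gamma$, but it cannot do more. Starting from exponent $1/2$, the supremum of the exponents reached by $k-1$ such rounds is $1-2^{-k}$. No fixed number of them reaches the rate $n$.

### 3.2 Repeated rounds

We now drop (D-1) and allow any dimension. Choose $d\ge p$, which will set the confidence level.

The starting value uses the fact that small residuals point to small scales. Fit an ordinary median regression $\tilde\beta$ to the first half of the data. In the second half, keep the cases with $|y_i-x_i^\top\tilde\beta|\le(d/n)^{1/4}$. Let $t_0$ be a unit eigenvector for the smallest eigenvalue of $\sum x_ix_i^\top$ over those cases. We label the model so that $t_0^\top\tau\ge0$.

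For $1\le k\le k_*=\lceil\log_2\log(n/d)\rceil$, put $R_k=(n/d)^{2^{1-k}}$ and $\Lambda_k=1+\log R_k$. With a tuning constant $B$, use the cutoffs

$$
\epsilon_1=1/B,\qquad \epsilon_k=B\,(d/n)\,R_k\Lambda_k^2\quad(k\ge2).
$$

On the full sample, compute $\hat\beta_q^{(k)}=\hat\beta_q(t_{k-1},\epsilon_k)$ and $t_k=T(t_{k-1},\epsilon_k)$.

**Theorem 3.** *Assume (C-1) through (C-4), and let $B$ exceed a constant depending only on $K$ and $\mathcal Q$. There is a constant $C=C(K,\mathcal Q,B)$ for which the following holds. If $d\ge p$, $n\ge Cd$ and $h\le(d/n)^{1/4}$, then with probability at least $1-Ce^{-d}$, for all $q\in\mathcal Q$ and $1\le k\le k_*$,*

$$
\|t_k-\tau\|+\|(\hat\beta_q^{(k)}-\beta_q)_\perp\|\le C\,(d/n)^{1-2^{-k}}\Lambda_k^{3/2}.
$$

*At $k=k_*$, the left side is at most $Cd/n$.*

The remaining component is a single number, and it can be corrected by a sample quantile. Suppose that another $n$ cases have been held back. Among those with $|x_i^\top t_{k_*}|\ge1/2$, let $\hat\alpha_q$ be a $q$th sample quantile of $(y_i-x_i^\top\hat\beta_q^{(k_*)})/x_i^\top t_{k_*}$.

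**Corollary 2.** *Under the conditions of Theorem 3, with a possibly larger $C$, let $1\le d_0\le d$. With probability at least $1-Ce^{-d_0}$, for all $q\in\mathcal Q$,*

$$
\|\hat\beta_q^{(k_*)}+\hat\alpha_qt_{k_*}-\beta_q\|\le C\big(\sqrt{d_0/n}+d/n\big).
$$

At a fixed confidence level, we take $d_0$ constant and $d=p+d_0$. The errors are then of order $p/n$ for $\tau$ and $\beta_\perp$, and of order $n^{-1/2}+p/n$ for $\beta_q$.

### 3.3 A lower bound with *known* scales

The rates for the regression vector cannot be improved, even with knowledge of $\tau$ and $F$.

**Theorem 4.** *Assume (C-1) and (C-2), let $u$ be standard normal, and let $2\le p\le n$. There is $c=c(K)>0$ such that every estimator $\hat b$, which may depend on $\tau$, satisfies*

$$
\sup_\beta P\{\|(\hat b-\beta)_\perp\|\ge cp/n\}\ge\tfrac12,\qquad \sup_\beta P\{|(\hat b-\beta)_\tau|\ge cn^{-1/2}\}\ge\tfrac12.
$$

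In this model, then, not knowing the scale costs at most a constant factor. By Theorem 1, simply plugging in an estimate can cost almost a factor $\sqrt n$.

## 4 Examples

### 4.1 Univariate case

Consider $y=\beta_0+\beta_1X+Xu$, the form used in the first simulation of Jung et al. (2014), with the location of the zero unknown to the analyst. Suppose that $u$ satisfies (C-4), as normal, Cauchy and median-centered exponential errors do. If $X$ is uniform on $(0,1)$, the scale is positive and only approaches zero at the edge of the design. Conditions (C-1) through (C-3) hold, and Theorem 3 estimates the intercept at rate $n$.

If $X$ is uniform on $(-1,1)$, then (D-1) holds as well, with $g(0)=1/2$ and $\Xi=1$. Suppose the pilot places the crossing at $\hat x_0=O_p(n^{-1/2})$. With $\epsilon=n^{-0.51}$, the error of the fitted intercept is $-m_q\hat x_0+o_p(n^{-1/2})$. With $\epsilon=n^{-0.49}$, the error has order $n^{-0.745}$ and asymptotic variance about $1.28\,q(1-q)\epsilon/\{nf^2(m_q)\}$.

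### 4.2 Multivariate case

Let $x$ be normal, possibly with a constant coordinate for the intercept. Suppose that $Exx^\top$ is nonsingular and $\operatorname{Var}(\sigma)>0$. With $\mu=\operatorname{Cov}(x,\sigma)/\operatorname{Var}(\sigma)$, the vector $\xi=x-\sigma\mu$ is independent of $\sigma$. For nonzero $v\perp\tau$, the variable $\xi^\top v=x^\top\{v-(\mu^\top v)\tau\}$ has a positive second moment. Hence (C-1) through (C-3) and (D-1) hold. This covers the multivariate simulation model of Jung et al. (2014), because $|\sigma|u$ and $\sigma u$ have the same conditional law when $u$ is symmetric.

For standard normal $x$ and $u$, the constant $K$ does not depend on $p$. Corollary 2 and Theorem 4 then give the exact minimax order $n^{-1/2}+p/n$ for the problem of Baby et al. (2023), at any fixed confidence level above one half, once $n/p$ exceeds a constant.

## 5 Discussion

When the scale is bounded away from zero, iteration has no first-order effect. When the scale reaches zero, iteration can change the rate of convergence, and the treatment of cases near the fitted crossing becomes decisive. Under (D-1), the strip that is set aside should be slightly wider than the uncertainty about where the crossing lies.

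The results have several limits. Theorem 1 does not cover $\epsilon=0$ with a pilot from the same sample. Corollary 1 omits the boundary $\theta=\gamma$. It also concerns a fixed number of rounds, so it does not prove that the order $\log\log n$ is necessary. The constants in Theorem 3 are not optimized, and we give neither a data-based choice of $B$ nor simulations. Since Theorem 1 rests on a logarithmic divergence, its effect may emerge slowly as $n$ grows.

## Appendix

Below, $c$ and $C$ are positive constants that may change between appearances. They depend only on $K$ and $\mathcal Q$, with two exceptions. In the proofs of Theorems 1 and 2 they may depend on any fixed quantity, and in the conclusions of Theorem 3 and Corollary 2 they may depend on $B$. We write $P_n$ and $P$ for sample and population means, $\rho=\rho_q^M$, $s=x^\top t$ and $\Delta=s-\sigma$.

**Preliminaries.**

The loss is convex and $|\psi|\le1$. Also $\psi(r)=\psi_0(r)$ for $|r|>h$, and $r\mapsto r\psi(r)$ is 2-Lipschitz.

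Let $V$ have density $(1-q)/q$ on $(-q,0)$ and $q/(1-q)$ on $(0,1-q)$. Then $EV=0$ and $\psi(r)=E\psi_0(r-hV)$, so the adjustment is a convolution smoothing as in Fernandes et al. (2021). Define

$$
M_\kappa(z)=E\{\rho(\kappa(u-m_q)-z)-\rho(\kappa(u-m_q))\}.
$$

We always have $M_\kappa(z)\ge-|z|$. For $\kappa>0$,

$$
M_\kappa'(z)=EF\{m_q+(z+hV)/\kappa\}-q. \tag{3}
$$

Suppose that $1/2\le\kappa\le3/2$ and $h\le c$. Then (C-4) and $EV=0$ give $|M_\kappa'(0)|\le Ch^2$, and $M_\kappa''\ge c$ on $[-c,c]$. By convexity,

$$
M_\kappa(z)\ge c\min(z^2,1)-Ch^2|z|. \tag{4}
$$

By (C-2), (C-3) and the Paley–Zygmund inequality, there is $c_1>0$ such that

$$
P(|x^\top v_\perp|\ge c_1\|v_\perp\|\mid\bar\sigma)\ge c_1\quad\text{on }\{\bar\sigma\le1/K\}. \tag{5}
$$

We use the following maximal inequality. Let the functions $\ell_\omega$ depend continuously on $\omega$, which ranges over a set of diameter $R$ in a normed space of dimension at most $2p$. Suppose that $E|\ell_\omega-\ell_{\omega'}|^j\le j!\,L^{j-2}\|\omega-\omega'\|^j$ for all integers $j\ge2$. Then, for $d\ge p$, with probability at least $1-e^{-d}$,

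$$
\sup_{\omega,\omega'}|(P_n-P)(\ell_\omega-\ell_{\omega'})|\le CR\big(\sqrt{d/n}+Ld/n\big). \tag{6}
$$

This is Theorem 3.5 of Dirksen (2015), applied with Bernstein's inequality for the increments and the volumetric bounds $\gamma_2\le CR\sqrt p$ and $\gamma_1\le CRp$.

Finally, for $0<\epsilon\le1$, define $\|v\|_\epsilon^2=v_\tau^2+\|v_\perp\|^2/\epsilon$ and

$$
\ell_{t,v}=\chi\Big(\frac{|s|}\epsilon\Big)\Big\{\rho\Big(\frac{\sigma(u-m_q)-x^\top v}{s}\Big)-\rho\Big(\frac{\sigma(u-m_q)}s\Big)\Big\},\qquad D_{t,v}=\frac{|x^\top v|}{\max(|s|,\epsilon)}.
$$

The vector $\hat\beta_q(t,\epsilon)-\beta_q$ minimizes the convex function $v\mapsto P_n\ell_{t,v}$.

**Lemma 1.** *Let $t,t'$ lie within distance $\epsilon$ of $\tau$, and let $\|v\|_\epsilon,\|v'\|_\epsilon\le r$. Then $ED_{t,v}\le Cr$ and $E(D_{t,v}^2\mid\bar\sigma)\le Cr^2/\epsilon$. For integers $j\ge2$,*

$$
E|\ell_{t,v}-\ell_{t',v'}|^j\le j!\,C^j\epsilon^{-(j-2)/2}\big(\|v-v'\|_\epsilon+r\|t-t'\|/\epsilon\big)^j.
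$$

*Proof.* Put $a=\max(\bar\sigma,\epsilon)$ and $G=|\Delta|/\epsilon$. By (C-1), $Ea^{-2}\le C/\epsilon$. Both $|\sigma|$ and $a$ are at most $(1+G)\max(|s|,\epsilon)$, so

$$
D_{t,v}\le(1+G)|v_\tau|+|x^\top v_\perp|\min\{1/\epsilon,\ (1+G)/a\}.
$$

By homogeneity, take $\|v\|_\epsilon=1$, and write $D=D_{t,v}$. Using (C-2) with each term of the minimum in turn gives

$$
E(D^j\mid\bar\sigma)^{1/j}\le C\sqrt{j/\epsilon},\qquad E(D^4\mid\bar\sigma)^{1/4}\le C(1+\sqrt\epsilon/a).
$$

Since $E(1+\sqrt\epsilon/a)^2\le C$, the first two claims follow.

Now let $G'$ be either $1$ or $|x^\top w|$ for a unit vector $w$. Apply Hölder's inequality to $D^2\cdot D^{j-2}\cdot G'^j$, conditionally on $\bar\sigma$ and with exponents $2,4,4$. This gives

$$
E(DG')^j\le C^jj^{j-1}\epsilon^{-(j-2)/2}\le j!\,C^j\epsilon^{-(j-2)/2}.
$$

We have $|\ell_{t,v}-\ell_{t,v'}|\le D_{t,v-v'}$. Because $r\mapsto r\psi(r)$ is 2-Lipschitz, we also have $|\partial\ell_{t,v}/\partial s|\le3D_{t,v}/\epsilon$. Integrating this along the segment from $t$ to $t'$ and using Minkowski's inequality proves the last claim. □

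**Proof of Theorem 1.**

Let $\delta=n^{-\gamma}$. It suffices to treat $t=\tau+\delta\vartheta$ uniformly over $\|\vartheta\|\le A$, for each fixed $A$. Put $\nu=\mu^\top t=1+O(\delta)$ and $\zeta=\xi^\top\vartheta$. Since $\xi^\top\tau=0$, we have $s=\nu\sigma+\delta\zeta$.

Every $b$ can be written uniquely as $b=\beta+\alpha t+\delta w$ with $w\perp\mu$. Then $x^\top w=\xi^\top w$, and the scaled residual is

$$
e(\alpha,w)=\frac{\sigma u-\delta\xi^\top w}{s}-\alpha=\frac u\nu-\alpha-\frac\delta s\Big(\frac{\zeta u}\nu+\xi^\top w\Big).
$$

Abbreviate $\chi(|s|/\epsilon)$ by $\chi$, and let $L_n(\alpha,w)=P_n\chi\rho(e(\alpha,w))$. Then $L_n(\alpha,w)-L_n(\alpha,0)=\delta P_n\phi$, where

$$
\phi=-\chi\,\frac{\xi^\top w}{s}\int_0^1\psi(e(\alpha,\lambda w))\,d\lambda.
$$

We restrict to $|\alpha-m_q|\le1$ and $\|w\|\le1$. For now, take either $\epsilon=n^{-\theta}$ or $\epsilon=\epsilon_*=(\log n)^3/n$. In the second case set $\theta=1$.

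First we show that $\sup_{\vartheta,\alpha,w}|(P_n-P)\phi|=o_p(1)$. By (C-2), restricting $\phi$ to $\{\|x\|\le\log n\}$ changes $P\phi$ by $o(1)$ and, with probability tending to one, leaves $P_n\phi$ unchanged. On this set $|\phi|\le(\log n)/\epsilon$. Given $(\xi,u)$, the variable $s$ has the bounded density $g_n(s)=g((s-\delta\zeta)/\nu)/\nu$, so $P\phi^2\le C/\epsilon$.

The restricted $\phi$ is Lipschitz in $(\vartheta,\alpha,w)$ with constant at most $n^C$, whatever the value of $u$. For $\alpha$ and $w$ this follows from $|\psi|\le1$. For $\vartheta$ it follows from the Lipschitz property of $r\psi(r)$, which gives

$$
\Big|\frac{\partial}{\partial s}\{\rho(e(\alpha,w))-\rho(e(\alpha,0))\}\Big|\le\frac{2|\delta\xi^\top w/s|+|\alpha|}{|s|}.
$$

Bernstein's inequality on a net of polynomial size now bounds the supremum by

$$
O_p\Big(\sqrt{\frac{\log n}{n\epsilon}}+\frac{\log^2n}{n\epsilon}\Big)+o(1)=o_p(1).
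$$

Next we compute the mean along any sequence of parameters converging to $(\vartheta,\alpha,w)$. The region $|s|>1$ contributes $O(1)$. On the rest, substitute $s=\pm n^{-a}$ to obtain

$$
\frac{P\phi}{\log n}=o(1)+\sum_\pm E\int_0^1\!\!\int_0^1\mp\,\xi^\top w\;\chi\Big(\frac{n^{-a}}\epsilon\Big)g_n(\pm n^{-a})\,\psi\Big(\frac u\nu-\alpha\mp n^{a-\gamma}\Big(\frac{\zeta u}\nu+\lambda\xi^\top w\Big)\Big)\,d\lambda\,da.
$$

The integrands are bounded by $C\|\xi\|$, and they converge almost everywhere as follows.

- For $a<\gamma$, the limits are $\mp g(0)\,\xi^\top w\,\psi_0(u-\alpha)$, and they cancel.
- For $\gamma<a<\theta$, the limits sum to $g(0)\,\xi^\top w\operatorname{sgn}(\zeta u+\lambda\xi^\top w)$, because $\psi_0(r)-\psi_0(-r)=\operatorname{sgn}r$.
- For $a>\theta$, the limits are zero.

By dominated convergence and integration over $\lambda$,

$$
P\phi/\log n\to(\theta-\gamma)\,g(0)\,E\{|\zeta u+\xi^\top w|-|\zeta u|\}.
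$$

This limit is positive for $w\ne0$. Indeed, given $\xi$, zero is the unique median of $\zeta u$. Also $w\perp\mu$ forces $w_\perp\ne0$, so $P(\xi^\top w\ne0)>0$. Fix $0<\eta\le1$. By compactness, with probability tending to one,

$$
L_n(\alpha,w)>L_n(\alpha,0)\quad\text{whenever }\|\vartheta\|\le A,\ |\alpha-m_q|\le\eta,\ \|w\|=\eta. \tag{7}
$$

Now let $\epsilon=0$, and condition on the independent pilot. With probability tending to one, $\min_i|s_i|\ge1/(n\log n)$. Replacing $\epsilon=0$ by $\epsilon_*$ then changes $P_n\phi$, uniformly in $(\alpha,w)$, by at most

$$
P_n\big[\|\xi\|\,|s|^{-1}I\{1/(n\log n)\le|s|\le2\epsilon_*\}\big].
$$

This has mean $O(\log\log n)=o(\log n)$. So the inequality in (7), at the given pilot, also holds for $\epsilon=0$.

It remains to control $\alpha$. Consider the cases with $|\sigma|\ge\delta^{1/2}$ and $(1+\|\xi\|)(1+|u|)\le\delta^{-1/4}$, which make up a fraction $1-o_p(1)$ of the sample. For large $n$ they satisfy $\chi=1$ and $e(\alpha,w)=u-\alpha+o(1)$, uniformly. Since $\rho$ is 1-Lipschitz and $h\to0$,

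$$
L_n(m_q\pm\eta,w)-L_n(m_q,w)\xrightarrow{p}\int_{m_q}^{m_q\pm\eta}\{F(z)-q\}\,dz>0,
$$

uniformly in $\vartheta$ and $w$. Together with (7), this shows that the minimum of $L_n$ over the cylinder $\{|\alpha-m_q|\le\eta,\ \|w\|\le\eta\}$ is not attained on its boundary. By convexity, all global minimizers lie inside the cylinder. As $\eta$ is arbitrary,

$$
\hat\beta_q=\beta+\{m_q+o_p(1)\}\hat t+o_p(\delta).
$$

Projecting on $\tau^\perp$ gives the first claim. Subtracting the two quartile fits and normalizing gives the second. □

**Proof of Theorem 2.**

Fix $\omega\in\mathbb R^p$ and put $v=n^{-1/2}(\omega_\tau\tau+\sqrt\epsilon\,\omega_\perp)$, so that $\|v\|_\epsilon=n^{-1/2}\|\omega\|$. Let $\delta=n^{-(\theta+\gamma)/2}$. With probability tending to one, $\|\hat t-\tau\|\le\delta$. By Lemma 1 and (6) with $d=\log n$,

$$
\sup_{\|t-\tau\|\le\delta}n|(P_n-P)(\ell_{t,v}-\ell_{\tau,v})|=O_p\{(\delta/\epsilon)\sqrt{\log n}\}=o_p(1).
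$$

Write $\chi_0=\chi(|\sigma|/\epsilon)$ and

$$
z_0=x^\top v/\sigma=n^{-1/2}\big(\omega_\tau+\sqrt\epsilon\,\mu^\top\omega_\perp+\sqrt\epsilon\,\xi^\top\omega_\perp/\sigma\big).
$$

By (D-1), for $j=1,2$,

$$
nE\chi_0^jz_0^2\to\omega^\top H_j\omega,\qquad H_j=\operatorname{diag}(1,\,2g(0)I_j\Xi),\qquad I_j=\int_0^\infty\frac{\chi(z)^j}{z^2}\,dz.
$$

The cross terms vanish because $\sqrt\epsilon\,E(\chi_0/|\sigma|)\to0$. Direct integration gives $I_1=\log2$ and $I_2=2-2\log2$. In the same way, $nE[z_0^2;|\sigma|>\epsilon/2]=O(1)$ and $nE\chi_0|z_0|^3=O((n\epsilon)^{-1/2})$.

We have $E(\ell_{t,v}\mid x)=\chi(|s|/\epsilon)M_\kappa(\kappa z_0)$ with $\kappa=\sigma/s$. The set $\{\|x\|>\log n\}$ contributes $o(1)$ to $nP\ell_{t,v}$. Off this set $|\Delta|=o(\epsilon)$, so both tapers vanish unless $|\sigma|>\epsilon/2$. Where $|\sigma|>\epsilon/2$, we have uniformly $\kappa\to1$, $z_0\to0$ and $\chi(|s|/\epsilon)-\chi_0\to0$. By (3), uniformly over $\|t-\tau\|\le\delta$,

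$$
nP\ell_{t,v}=\tfrac12f(m_q)\,\omega^\top H_1\omega+O(\sqrt n\,h^2)+o(1).
$$

Finally, $\ell_{\tau,v}=-\chi_0z_0\psi_0(u-m_q)+U$, where $|U|\le\chi_0|z_0|I(|u-m_q|\le|z_0|+h)$. Hence $nEU^2=O((n\epsilon)^{-1/2}+h)\to0$. Combining these facts,

$$
nP_n\ell_{\hat t,v}=-\omega^\top S_{n,q}+\tfrac12f(m_q)\,\omega^\top H_1\omega+o_p(1),
$$

where $S_{n,q}$ is defined by $\omega^\top S_{n,q}=nP_n\chi_0z_0\psi_0(u-m_q)$. By Lyapunov's theorem, the $S_{n,q}$ are jointly asymptotically normal, with mean zero and covariances $\{\min(q,q')-qq'\}H_2$.

A convex process with such a pointwise expansion has minimizer $H_1^{-1}S_{n,q}/f(m_q)+o_p(1)$ (Hjort and Pollard, 1993, Basic Corollary). Evaluating $H_1^{-1}H_2H_1^{-1}$ gives the stated covariance. □

The proof of Theorem 3 needs two more lemmas. The first is uniform in the pilot, which is what allows the data to be reused.

**Lemma 2.** *There are positive constants $c_0,C_0,C_1$ with the following property. Let $d\ge p$, $C_0d/n\le\epsilon\le c_0$ and $h\le(d/n)^{1/4}$. With probability at least $1-Ce^{-d}$, for all $q\in\mathcal Q$ and all $t$ with $\|t-\tau\|\le\delta:=c_0\epsilon/\sqrt{\log(n\epsilon/d)}$,*

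$$
\|\hat\beta_q(t,\epsilon)-\beta_q\|_\epsilon\le C_1\sqrt{d/n},\qquad \|T(t,\epsilon)-\tau\|\le C_1\sqrt{\epsilon d/n}.
$$

*Proof.* We take $c_0$ small and $C_0\ge e$ large. Let $\|v\|_\epsilon=r\le\sqrt\epsilon$, $z=x^\top v/s$ and $\kappa=\sigma/s$. Then $E(\ell_{t,v}\mid x)=\chi(|s|/\epsilon)M_\kappa(z)$.

Let $\mathcal B=\{|s|>\epsilon,\ |\Delta|>|s|/2\}$. Off $\mathcal B$, either the taper vanishes or $1/2\le\kappa\le3/2$. On $\mathcal B$ we have $|\Delta|\ge a/3$, where $a=\max(\bar\sigma,\epsilon)$. By (C-2) and $\delta\le\epsilon\le a$,

$$
P(\mathcal B\mid\bar\sigma)^{1/2}\le Ce^{-2ca^2/\delta^2}\le C(\epsilon/a)^2e^{-c\epsilon^2/\delta^2}.
$$

Lemma 1, the conditional Cauchy–Schwarz inequality and $Ea^{-2}\le C/\epsilon$ now give

$$
E[D_{t,v};\mathcal B]\le Cr\sqrt\epsilon\,e^{-c\epsilon^2/\delta^2}=Cr\sqrt\epsilon\,(n\epsilon/d)^{-c/c_0^2}\le Cr\sqrt{d/n}.
$$

Let $\mathcal G=\{\bar\sigma\ge3\epsilon,\ |\Delta|\le\epsilon\}$. This set is disjoint from $\mathcal B$. On it the taper equals one and $|z|\ge\frac34|v_\tau+x^\top v_\perp/\sigma|$. By (4), Lemma 1 and $h^2\le\sqrt{d/n}$,

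$$
P\ell_{t,v}\ge cE[\min(z^2,1);\mathcal G]-Cr\sqrt{d/n}.
$$

We show that the expectation on the right is at least $cr^2$. There are two cases.

- Suppose $|v_\tau|\ge r/2$. The set $\{1/2\le\bar\sigma<1\}$ has probability at least $1/(2K)$. Since $\|v_\perp\|\le\sqrt{c_0}\,r$ and $\delta\le c_0\epsilon$, with conditional probability at least $1/2$ we have $|x^\top v_\perp|\le r/8$ and $|\Delta|\le\epsilon$. Then $|z|\ge3r/16$.
- Otherwise $\|v_\perp\|\ge\sqrt\epsilon\,r/2$. The set $\{3\epsilon\le\bar\sigma<4\epsilon\}$ has probability at least $\epsilon/K$. By (5), with conditional probability at least $c_1/2$ we have $|\Delta|\le\epsilon$ and $|x^\top v_\perp/\sigma|\ge c_1r/(8\sqrt\epsilon)\ge2|v_\tau|$. Then $\min(z^2,1)\ge cr^2/\epsilon$, because $r\le\sqrt\epsilon$.

Now apply Lemma 1 and (6) with $L=\epsilon^{-1/2}$, noting that $\ell_{t,0}=0$ and $n\epsilon\ge d$. With probability at least $1-Ce^{-d}$,

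$$
P_n\ell_{t,v}\ge cr^2-Cr\sqrt{d/n}
$$

for all $q$, all admissible $t$, and all $v$ with $\|v\|_\epsilon=r$. The right side is positive for $r=C'\sqrt{d/n}$ with $C'$ large, and this $r$ is at most $\sqrt\epsilon$ if $C_0\ge C'^2$. Convexity gives the first claim.

For the second, $\hat\beta_{3/4}-\hat\beta_{1/4}=(m_{3/4}-m_{1/4})\tau+v$ with $\|v\|_\epsilon\le C\sqrt{d/n}$. We have $m_{3/4}-m_{1/4}\ge1/(2K)$, and $|v_\tau|\le1/(4K)$ for large $C_0$. The normalized vector is therefore within $4K\|v_\perp\|\le C\sqrt{\epsilon d/n}$ of $\tau$. □

**Lemma 3.** *If $d\ge p$ and $n\ge Cd$, then $\|(t_0)_\perp\|\le C/\log(n/d)$ with probability at least $1-Ce^{-d}$.*

*Proof.* Let $\ell_v=|\sigma u-x^\top v|-|\sigma u|$. Then $E(\ell_v\mid x)\ge0$. By (C-4), $E(\ell_v\mid x)\ge c\min\{(x^\top v)^2,1\}$ when $|\sigma|<1$.

For unit $v$ we have $P(|\sigma|<1,\ |x^\top v|\ge c)\ge c$. If $\|v_\perp\|$ is below a small constant $c_2$, this follows from (C-2) on $\{1/2\le\bar\sigma<1\}$. Otherwise it follows from (5) on $\{\bar\sigma<\min(c_1c_2/2,1/K)\}$. Hence $P\ell_v\ge c\|v\|^2$ for $\|v\|\le1$. Since $|\ell_v-\ell_{v'}|\le|x^\top(v-v')|$, inequality (6) and convexity show that $v_0=\tilde\beta-\beta$ satisfies $\|v_0\|\le C\eta^2$, where $\eta=(d/n)^{1/4}$, with probability at least $1-e^{-d}$.

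Condition on such a $v_0$. Let

$$
W=\eta^{-1}E[xx^\top;\,|\sigma u-x^\top v_0|\le\eta],
$$

and let $\hat W$ be its sample version on the second half of the data. Given $x$, the event in this display has probability at most $2K\eta/|\sigma|$. Therefore $\|W\tau\|\le C$.

The same probability is at least $2\eta/(K|\sigma|)$ when $|\sigma|\ge2K\eta$ and $|x^\top v_0|\le\eta$. By (C-2), the last inequality fails with probability at most $c_1/2$ given $\bar\sigma$. So (5) gives, for unit $v\perp\tau$,

$$
v^\top Wv\ge cE[\bar\sigma^{-1};\,2K\eta\le\bar\sigma\le1/K]\ge c\log(n/d).
$$

Apply (6) to the functions $(x^\top v)^2I(|\sigma u-x^\top v_0|\le\eta)$ with $\|v\|\le1$. With probability at least $1-e^{-d}$, this gives $\|\hat W-W\|\le C\eta\le1$. Both bounds on $W$ then hold for $\hat W$, with other constants.

The smallest eigenvalue $\lambda$ of $\hat W$ is at most $\tau^\top\hat W\tau\le C$. With $v=(t_0)_\perp$,

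$$
c\log(n/d)\|v\|^2\le v^\top\hat Wv=\lambda\|v\|^2-(t_0)_\tau\,v^\top\hat W\tau\le C\|v\|.\qquad\square
$$

**Proof of Theorem 3.**

Replacing $t_0$ by $-t_0$ changes the sign of every $t_k$ and exchanges $q$ with $1-q$. So we may assume $t_0^\top\tau\ge0$.

In round $k$ we apply Lemma 2 with $d_k=d\Lambda_k$ in place of $d$. Its conditions on $\epsilon_k$ and $h$ hold if $B\ge\max(C_0,1/c_0)$ and $n/d$ is large. Since $1<\log R_{k_*}\le2$, the failure probabilities sum to at most

$$
C\sum_{k\le k_*}e^{-d\Lambda_k}\le Ce^{-d}\sum_{j\ge0}e^{-2^j}\le Ce^{-d}.
$$

It remains to check by induction that each pilot is admissible. Round 1 admits any pilot within $c_0/\{B\sqrt{\log(n/d)}\}$ of $\tau$. By Lemma 3, this includes $t_0$ when $n/d$ is large.

Suppose $t_{k-1}$ is admissible in round $k$. The bound $\epsilon_k\le B(d/n)R_k\Lambda_k^2$ holds for all $k\ge1$, so Lemma 2 gives

$$
\max\big\{\|t_k-\tau\|,\ \|(\hat\beta_q^{(k)}-\beta_q)_\perp\|\big\}\le C_1\sqrt B\,(d/n)R_k^{1/2}\Lambda_k^{3/2}. \tag{8}
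$$

For the next round, $R_{k+1}=R_k^{1/2}$ and $\Lambda_{k+1}\ge\Lambda_k/2$. Also

$$
\log(n\epsilon_{k+1}/d_{k+1})=\log(BR_{k+1}\Lambda_{k+1})\le\log B+\log R_k\le\Lambda_k\log B.
$$

The admissible radius in round $k+1$ is therefore at least

$$
\frac{c_0B}{4\sqrt{\log B}}\,(d/n)R_k^{1/2}\Lambda_k^{3/2}.
$$

This is at least the right side of (8) once $B/\log B\ge(4C_1/c_0)^2$. So (8) holds for every $k\le k_*$. Both conclusions follow, since $(d/n)R_k^{1/2}=(d/n)^{1-2^{-k}}$ and $R_{k_*}\le e^2$. □

**Proof of Corollary 2.**

Condition on the first $n$ cases and on the event of Theorem 3. Let $t=t_{k_*}$, and write $\hat\beta_q^{(k_*)}-\beta_q=\alpha t+v$ with $v\perp\tau$. By Lemma 2 and (8), $|\alpha|\le C\sqrt{d/n}$ and $\|v\|+\|t-\tau\|\le Cd/n$.

The error of the corrected estimator is $v+\hat rt$. Here $\hat r$ is a $q$th sample quantile of $Y=\{\sigma(u-m_q)-x^\top v\}/s$ over the held-back cases with $|s|\ge1/2$.

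If $|s|\ge1/2$ and $|\Delta|\le1/4$, then $\sigma$ has the sign of $s$ and $|\sigma|\ge1/4$. In that case $Y\le r$ is equivalent to

$$
u-m_q\le r+(r\Delta+x^\top v)/\sigma.
$$

Since $f\le K$ and $E|\Delta|+E|x^\top v|\le Cd/n$, it follows that for $|r|\le1/K$,

$$
E\big[I(|s|\ge\tfrac12)\{I(Y\le r)-q\}\big]=P(|s|\ge\tfrac12)\{F(m_q+r)-q\}+O(d/n).
$$

By (C-1), $P(|s|\ge1/2)\ge c$. Take $r=\pm C(\sqrt{d_0/n}+d/n)$, which lies in the permitted range when $n/d$ is large. By (C-4) and Hoeffding's inequality, the two corresponding sample means have the sign of $r$ with probability at least $1-2e^{-d_0}$. On that event $|\hat r|\le|r|$, which proves the claim. □

**Proof of Theorem 4.**

Let $m=p-1$, and give $\beta$ the standard normal prior on $\tau^\perp$. The posterior is normal with precision $I+J$, where $J=\sum_i(x_i)_\perp(x_i)_\perp^\top/\sigma_i^2$.

Put $\epsilon=m/(20Kn)$, and split $J=J_1+J_2$ according to whether $|\sigma_i|<\epsilon$ or not. The expected number of terms in $J_1$ is at most $m/20$. So $J_1$ has rank at most $m/2$ with probability at least $0.9$. By (C-1) and (C-2), $E\operatorname{tr}J_2\le Cmn/\epsilon\le Cn^2$. So $\operatorname{tr}J_2\le C_2n^2$ with probability at least $0.9$, for a constant $C_2$.

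On both events, at most $m/4$ eigenvalues of $J_2$ exceed $4C_2n^2/m$. By interlacing, at least $\lceil m/4\rceil$ eigenvalues of $I+J$ are then at most $Cn^2/m$.

Among balls of a given radius, a normal law gives the most mass to the one centered at its mean (Anderson, 1955). Every ball of radius $cm/n$ therefore has posterior probability at most

$$
P(\chi^2_{\lceil m/4\rceil}\le Cc^2m).
$$

For small $c$ this is at most $1/4$, uniformly in $m$. Hence the prior probability of an error of at least $cm/n$ is at least $0.8\times0.75>1/2$. Since $m\ge p/2$, the first bound follows.

For the second bound, take $\beta=\alpha\tau$. The variables $y_i/\sigma_i=\alpha+u_i$ are sufficient for $\alpha$, so the problem is that of estimating a normal mean from $n$ observations. Under a standard normal prior the posterior variance is $1/(n+1)$, and the same argument applies. □

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proceedings of the American Mathematical Society* **6**: 170–176.

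Baby, D., Das, A., Nagaraj, D. and Netrapalli, P. (2023). Near optimal heteroscedastic regression with symbiotic learning, *Conference on Learning Theory*. arXiv:2306.14288.

Carroll, R. J., Wu, C. F. J. and Ruppert, D. (1988). The effect of estimating weights in weighted least squares, *Journal of the American Statistical Association* **83**: 1045–1054.

Dirksen, S. (2015). Tail bounds via generic chaining, *Electronic Journal of Probability* **20**(53): 1–29.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions, *Journal of Business and Economic Statistics* **39**(1): 338–357.

He, X. (1997). Quantile curves without crossing, *The American Statistician* **51**(2): 186–192.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes, *Statistical Research Report*, University of Oslo. arXiv:1107.3806.

Jung, Y., Lee, Y. and MacEachern, S. N. (2014). Efficient quantile regression for heteroscedastic models, *Technical Report 877*, Department of Statistics, The Ohio State University.

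Koenker, R. and Bassett, G. (1978). Regression quantiles, *Econometrica* **46**(1): 33–50.

Koenker, R. and Zhao, Q. (1994). L-estimation for linear heteroscedastic models, *Journal of Nonparametric Statistics* **3**: 223–235.

Lee, Y., MacEachern, S. N. and Jung, Y. (2012). Regularization of case-specific parameters for robustness and efficiency, *Statistical Science* **27**(3): 350–372.

Mukhoty, B., Gopakumar, G., Jain, P. and Kar, P. (2019). Globally-convergent iteratively reweighted least squares for robust regression problems, *International Conference on Artificial Intelligence and Statistics*. arXiv:2006.14211.

Peng, L., Kümmerle, C. and Vidal, R. (2022). Global linear and local superlinear convergence of IRLS for non-smooth robust regression. arXiv:2208.11846.
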